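\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Local Quadratic Convergence of the\\
2D Rayleigh Quotient Iteration at Nonsingular 2D-Eigentriplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Su and Bai introduced the 2D Rayleigh quotient iteration (2DRQI) for the
two dimensional eigenvalue problem of a Hermitian pair. They proved that it
converges locally and quadratically at every nonsingular 2D-eigentriplet,
simple or multiple. We give a short, self-contained proof of their theorem,
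with the same hypotheses and all of its error orders. The projection subspace
is a smooth function of the current iterate, and it contains an exact
2D-eigenvector whenever either the current shift or the current vector is
exact. The error bounds follow from these two facts by elementary calculus.
\end{abstract}

\section{Introduction}

Let $A,C\in\mathbb C^{n\times n}$ be Hermitian, with $C$ indefinite. The 2D
eigenvalue problem (2DEVP) asks for $(\mu,\lambda)\in\mathbb R^2$ and
$x\in\mathbb C^n$ with
\begin{equation}\label{eq:2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1 .
\end{equation}
A solution $(\mu,\lambda,x)$ is a \emph{2D-eigentriplet}. It consists of the
\emph{2D-eigenvalue} $(\mu,\lambda)$ and a \emph{2D-eigenvector} $x$.

Lu, Su and Bai developed the theory of this problem in \cite{I} and proposed
the 2D Rayleigh quotient iteration (2DRQI) in \cite{II}; see also
\cite{SIMAX}. In \cite[Theorems 5.1 and 6.1]{III} they proved that the 2DRQI
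is locally quadratically convergent at nonsingular 2D-eigentriplets. Their
proof uses analytic eigencurves, the Davis--Kahan theorem, perturbation bounds
for nullspaces and bases, and, for multiple eigenvalues, a long expansion in
which the first-order terms are shown to cancel. It is the only earlier proof
known to us.\footnote{Our comparison and theorem numbers refer to \cite{III}.
We have not seen the full text of \cite{SIMAX}.} Plestenjak \cite{Ples} proves
generic quadratic convergence for a more general problem, but for a different
method, of Gauss--Newton type.

In this paper we prove both theorems of \cite{III} without those tools. Let
$(\mu_*,\lambda_*,x_*)$ be a nonsingular 2D-eigentriplet, and let
$\mathcal X_*$ be the set of all 2D-eigenvectors for $(\mu_*,\lambda_*)$. We
measure the errors of the iterate $(\mu_k,\lambda_k,x_k)$ by
\begin{equation}\label{eq:errors}
\delta_k=|\mu_k-\mu_*|+|\lambda_k-\lambda_*|,\qquad
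d_k=\dist(x_k,\mathcal X_*).
\end{equation}
For sufficiently small $\delta_k$ and $d_k$ we obtain the following bounds.
\[
\begin{array}{l|ccc}
\lambda_*\text{ as an eigenvalue of }A-\mu_*C
 & |\mu_{k+1}-\mu_*| & |\lambda_{k+1}-\lambda_*| & d_{k+1}\\ \hline
\text{simple (Theorem \ref{thm:simple})}
 & O(\delta_kd_k) & O(\delta_k^2d_k^2) & O(\delta_kd_k)\\
\text{multiple (Theorem \ref{thm:multiple})}
 & O(\delta_k^2) & O(\delta_k^2) & O(\delta_k)
\end{array}
\]
The bounds of \cite{III} follow by substitution. In the simple case, one step
is a smooth map that is exact when $\delta_k=0$ and also when $d_k=0$, so its
error is of the order of their product. In the multiple case, the projection
subspace lies within $O(\delta_k)$ of the nullspace of $A-\mu_*C-\lambda_*I$,
so the whole compression of this matrix is $O(\delta_k^2)$.

Several ingredients are not new. Reading off a convergence rate from the
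derivatives of a smooth iteration map is classical \cite[Ch.~10]{OR}, and
H\"uper \cite{Huper} applied it systematically to eigenvalue algorithms. The
second-order accuracy of Hermitian Rayleigh quotients is also classical
\cite{Parlett}. The solution of the $2\times2$ problem comes from \cite{I},
and the bordered system \eqref{eq:W} from \cite{II}. The nondegeneracy facts
in Lemmas \ref{lem:smooth}, \ref{lem:a12} and \ref{lem:all} appear in
\cite{III}, where the product $\delta_kd_k$ is also implicit in the proof of
Lemma~5.5. We prove every fact about the 2DEVP that we use.

Section \ref{sec:prelim} fixes the definitions and solves the $2\times2$
problem. Section \ref{sec:rqi} describes the iteration, and Section
\ref{sec:smooth} shows that its projection subspace varies smoothly. Sections
\ref{sec:simple} and \ref{sec:multiple} treat the simple and the multiple
case, and Section \ref{sec:concl} concludes.

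\section{Preliminaries}\label{sec:prelim}

We write $p=(\mu,\lambda)$ and $|p|=|\mu|+|\lambda|$. The norm $\|\cdot\|$ is
the 2-norm. \emph{Smooth} means infinitely differentiable in the real and
imaginary parts of the variables. A \emph{phase} is a complex factor of
modulus one.

\subsection{Nonsingular 2D-eigentriplets}

Put
\[
M(p)=A-\mu C-\lambda I,\qquad B(x)=[\,Cx,\ x\,],\qquad
J(p,x)=\begin{bmatrix}M(p)&-B(x)\\-B(x)^H&0\end{bmatrix}.
\]

\begin{definition}[\cite{III}]
A 2D-eigentriplet $(p_*,x_*)$ is \emph{nonsingular} if $J(p_*,x_*)$ is
invertible. It is \emph{simple} if $\mathcal N=\ker M(p_*)$ has dimension one,
and \emph{multiple} otherwise.
\end{definition}

For $v\in\mathcal N$ we have
$J(p_*,x_*)\left[\begin{smallmatrix}v\\0\end{smallmatrix}\right]
=\left[\begin{smallmatrix}0\\-B(x_*)^Hv\end{smallmatrix}\right]$.
Nonsingularity therefore makes $B(x_*)^H$ injective on $\mathcal N$, so
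$\dim\mathcal N\le2$. The set
\[
\mathcal X_*=\{u\in\mathcal N: u^HCu=0,\ \|u\|=1\}
\]
is compact and invariant under phases.

\subsection{2D Ritz triplets}

A \emph{2D Ritz triplet} of a subspace $\mathcal V$ is a triplet
$(\nu,\theta,y)\in\mathbb R^2\times\mathcal V$ with
\begin{equation}\label{eq:ritz}
(A-\nu C-\theta I)y\perp\mathcal V,\qquad y^HCy=0,\qquad \|y\|=1 .
\end{equation}
In particular, a 2D-eigentriplet whose vector lies in $\mathcal V$ is a 2D
Ritz triplet of $\mathcal V$.

Suppose that $\dim\mathcal V=2$ and that the form $v^HCv$ is indefinite on
$\mathcal V$. Then $\mathcal V$ has an orthonormal basis $V=[v_1,v_2]$ with
\[
\widehat C:=V^HCV=\Diag(c_1,c_2),\qquad c_1>0>c_2 .
\]
We call such a basis \emph{adapted}. It is unique up to the phases of its
columns. Let $\widehat A=V^HAV=(a_{ij})$, and for $|\alpha|=1$ define
\[
t=\sqrt{\frac{-c_2}{c_1-c_2}},\qquad s=\sqrt{\frac{c_1}{c_1-c_2}},\qquad
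z(\alpha)=\begin{bmatrix}t\\ \alpha s\end{bmatrix},
\]
\begin{equation}\label{eq:values}
\nu(\alpha)=\frac{z(\alpha)^H\widehat C\widehat Az(\alpha)}{-c_1c_2},\qquad
\theta(\alpha)=z(\alpha)^H\widehat Az(\alpha).
\end{equation}

\begin{lemma}[{\cite[Sec.~3]{I}}]\label{lem:2by2}
Up to the phase of the vector, the 2D Ritz triplets of $\mathcal V$ are
exactly
\[
(\nu(\alpha),\theta(\alpha),Vz(\alpha))\quad\text{with }|\alpha|=1,\
\alpha a_{12}\in\mathbb R .
\]
If $a_{12}\ne0$, there are two of them, given by $\alpha=\pm|a_{12}|/a_{12}$,
and their values of $\theta$ differ.
\end{lemma}

\begin{proof}
Write $y=Vz$. The last two conditions in \eqref{eq:ritz} say that $|z_1|=t$
and $|z_2|=s$, so $z=z(\alpha)$ up to a phase. The vectors $\widehat Cz$ and
$z$ are orthogonal, with squared norms $-c_1c_2$ and $1$. Hence
$\widehat Az=\nu\widehat Cz+\theta z$ has exactly one solution
$(\nu,\theta)\in\mathbb C^2$, namely \eqref{eq:values}. Multiplying out gives
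\[
\operatorname{Im}\nu(\alpha)
=\frac{ts(c_1-c_2)}{-c_1c_2}\operatorname{Im}(\alpha a_{12}),\qquad
\theta(\alpha)=t^2a_{11}+s^2a_{22}+2ts\operatorname{Re}(\alpha a_{12}),
\]
and both claims follow.
\end{proof}

\section{The 2D Rayleigh quotient iteration}\label{sec:rqi}

The 2DRQI \cite{II} projects onto the subspace formed by the first $n$
components of the null vectors of $[\,M(p),\ -B(x)\,]$, that is, onto
\[
\mathcal V(p,x)=\{v\in\mathbb C^n: M(p)v\in\range B(x)\}.
\]
Call $(p,x)$ \emph{regular} if $J(p,x)$ is invertible,
$\dim\mathcal V(p,x)=2$, and $C$ is indefinite on $\mathcal V(p,x)$. At a
regular iterate $(p_k,x_k)$, the algorithm computes an adapted basis of
$\mathcal V(p_k,x_k)$. It takes as $(p_{k+1},x_{k+1})$ one of the triplets in
Lemma \ref{lem:2by2}:
\begin{itemize}
\item[(R1)] if $a_{12}\neq0$, the one for which $|(\nu,\theta)-p_k|$ is smaller;
\item[(R2)] if $a_{12}=0$, the one with $\alpha=1$.
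\end{itemize}
We will show that all iterates near a nonsingular 2D-eigentriplet are regular,
so the fallback rules of \cite{II} play no role.

\paragraph{Normalization.}
Replace $A$ by $M(p_*)$ and $p$ by $p-p_*$. This translates all Ritz values
$(\nu,\theta)$ by $-p_*$. It leaves $J$, $\mathcal V$, $a_{12}$, the Ritz
vectors and the choices (R1), (R2) unchanged. From now on we therefore assume
\[
p_*=0,\qquad \mathcal N=\ker A,\qquad \delta_k=|p_k| .
\]
For $u\in\mathcal N$ we now have $M(p)u=-\mu Cu-\lambda u$. This gives the two
inclusions on which the analysis rests:
\begin{equation}\label{eq:exact}
\mathcal N\subseteq\mathcal V(0,x)\ \text{ for every }x,\qquad
x_*\in\mathcal V(p,x_*)\ \text{ for every }p .
\end{equation}

\section{Smoothness of the projection subspace}\label{sec:smooth}

Let $U_r(u)=\{(p,x):|p|\le r,\ \|x-u\|\le r\}$. This set is compact and
convex. A function that is smooth on a neighborhood of it has bounded first
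and second derivatives on it, and in particular is Lipschitz there.

\begin{lemma}\label{lem:smooth}
Let $(0,u)$ be a nonsingular 2D-eigentriplet. On some neighborhood of $(0,u)$,
every point $(p,x)$ is regular and $\mathcal V(p,x)$ has an adapted basis
$V(p,x)$ that depends smoothly on $(p,x)$.
\end{lemma}

\begin{proof}
Near $(0,u)$ the matrix $J=J(p,x)$ is invertible, so
$\left[\begin{smallmatrix}W\\S\end{smallmatrix}\right]
=J^{-1}\left[\begin{smallmatrix}0\\I_2\end{smallmatrix}\right]$ is smooth. Its
blocks satisfy
\begin{equation}\label{eq:W}
M(p)W=B(x)S,\qquad B(x)^HW=-I_2 .
\end{equation}
Its two columns span the nullspace of the first $n$ rows of $J$, so
$\mathcal V(p,x)=\range W$. By the second equation, $W$ has rank two.

At $(0,u)$, the subspace contains $u$ and the first column $w$ of $W$. By
\eqref{eq:W},
\[
[u,w]^HC\,[u,w]=\begin{bmatrix}0&-1\\-1&w^HCw\end{bmatrix}.
\]
The determinant is $-1$, so $C$ is indefinite on $\mathcal V(0,u)$.

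Gram--Schmidt turns $W$ into a smooth orthonormal basis $Q$. The matrix
$H=Q^HCQ$ has negative determinant at $(0,u)$, hence nearby. Its eigenvalues
$c_{1,2}=\frac12\bigl(\tr H\pm\sqrt{(\tr H)^2-4\det H}\bigr)$ are therefore
smooth, with $c_1>0>c_2$. Let $g_1,g_2$ be corresponding eigenvectors of
$H(0,u)$. Near $(0,u)$ the vectors $(H-c_2I)g_1$ and $(H-c_1I)g_2$ are smooth
nonzero eigenvectors of $H$ for $c_1$ and $c_2$. Normalize them and multiply
by $Q$ to obtain $V$.
\end{proof}

With this basis, $\widehat A$, $\widehat C$, $t$ and $s$ are smooth functions
of $(p,x)$ as well. The algorithm may use a basis with other column phases.
This affects neither the set of 2D Ritz triplets nor $|a_{12}|$.

\section{Convergence analysis in the simple case}\label{sec:simple}

\begin{theorem}\label{thm:simple}
Let $(\mu_*,\lambda_*,x_*)$ be a nonsingular simple 2D-eigentriplet. There are
$r>0$ and $\kappa\ge1$, depending only on $(A,C,\mu_*,\lambda_*)$, with the
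following property. If $\delta_k,d_k\le r$, then the $k$th iterate is regular,
the next one is determined by {\rm(R1)}, and
\[
|\mu_{k+1}-\mu_*|\le\kappa\,\delta_kd_k,\qquad
|\lambda_{k+1}-\lambda_*|\le\kappa\,\delta_k^2d_k^2,\qquad
d_{k+1}\le\kappa\,\delta_kd_k .
\]
\end{theorem}

If $\epsilon=\max\{|\mu_k-\mu_*|,|\lambda_k-\lambda_*|,d_k\}\le r/2$, the
three bounds are at most $2\kappa\epsilon^2$, $4\kappa\epsilon^4$ and
$2\kappa\epsilon^2$. This gives \cite[Theorem 5.1]{III}. We first check that
rule (R1) applies at the solution.

\begin{lemma}\label{lem:a12}
Under the hypothesis of Theorem \ref{thm:simple}, $a_{12}\ne0$ at $(0,x_*)$.
\end{lemma}

\begin{proof}
Write $x_*=Vz$. Then $\widehat Az=V^HAx_*=0$, and the entries of $z$ have the
nonzero moduli $t$ and $s$. If $\widehat A$ were diagonal, it would thus be
zero. Since $\range W=\range V$, \eqref{eq:W} would give
$0=W^HAW=W^HB(x_*)S=-S$, and then $AW=0$. This contradicts
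$\dim\mathcal N=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
Here $\mathcal X_*=\{\gamma x_*:|\gamma|=1\}$. Multiplying $x_k$ by a phase
changes neither $\mathcal V(p_k,x_k)$ nor the invertibility of $J$. So we may
fix $x_*$ and assume $\|x_k-x_*\|=d_k$.

\emph{The step is smooth.} By Lemmas \ref{lem:smooth} and \ref{lem:a12}, all
points near $(0,x_*)$ are regular and have $a_{12}\ne0$. The formulas of Lemma
\ref{lem:2by2} then give the two 2D Ritz triplets $(q_1,y_1)$ and $(q_2,y_2)$
as smooth functions of $(p,x)$, where $q_i=(\nu_i,\theta_i)$ and $q_1\ne q_2$.
Since $x_*\in\mathcal V(0,x_*)$, one of the $q_i$ vanishes at $(0,x_*)$. Label
it $q_1$. The conditions
\begin{equation}\label{eq:select}
q_2\ne0,\qquad |q_1-p|<|q_2-p|
\end{equation}
hold at $(0,x_*)$, and hence on $U_r(x_*)$ for a small $r>0$. On this set (R1)
selects $(q_1,y_1)$, up to the phase of $y_1$.

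\emph{The step is exact if $p=0$ or $x=x_*$.} At such points of $U_r(x_*)$ we
have $x_*\in\mathcal V(p,x)$ by \eqref{eq:exact}. So $(0,x_*)$ is, up to a
phase, one of the two 2D Ritz triplets. By \eqref{eq:select} it is the first.
With $P=I-x_*x_*^H$, the smooth function
\[
G(p,x)=(q_1,\,Py_1)
\]
therefore vanishes whenever $p=0$ or $x=x_*$.

\emph{The error is of the order of the product.} For $(p,x)\in U_r(x_*)$, the
function $g(\sigma,\tau)=G(\sigma p,\,x_*+\tau(x-x_*))$ on $[0,1]^2$ vanishes
for $\sigma=0$ and for $\tau=0$. The second derivatives of $G$ are bounded, so
\[
G(p,x)=g(1,1)=\int_0^1\!\!\int_0^1
\frac{\partial^2g}{\partial\sigma\,\partial\tau}\,d\sigma\,d\tau
=O\bigl(|p|\,\|x-x_*\|\bigr).
\]
Thus $|\mu_{k+1}|$ and $\|Px_{k+1}\|$ are $O(\delta_kd_k)$. Finally, $x_{k+1}$
is a unit vector and $A=PAP$, whence
\begin{gather*}
d_{k+1}^2=2-2|x_*^Hx_{k+1}|\le2-2|x_*^Hx_{k+1}|^2=2\|Px_{k+1}\|^2,\\
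|\lambda_{k+1}|=|x_{k+1}^HAx_{k+1}|\le\|A\|\,\|Px_{k+1}\|^2 .
\end{gather*}
These give the remaining two bounds.
\end{proof}

\section{Convergence analysis in the multiple case}\label{sec:multiple}

\begin{theorem}\label{thm:multiple}
Let $(\mu_*,\lambda_*,x_*)$ be a nonsingular multiple 2D-eigentriplet. There
are $r>0$ and $\kappa\ge1$, depending only on $(A,C,\mu_*,\lambda_*)$, with
the following property. If $\delta_k,d_k\le r$, then the $k$th iterate is
regular and
\[
\delta_{k+1}\le\kappa\,\delta_k^2,\qquad d_{k+1}\le\kappa\,\delta_k ,
\]
whichever 2D Ritz triplet of $\mathcal V(p_k,x_k)$ is taken as the next
iterate.
\end{theorem}

Suppose that $|\mu_k-\mu_*|,|\lambda_k-\lambda_*|\le\epsilon^2$ and
$d_k\le\epsilon$, where $\epsilon\le\min\{1,r/2\}$. Then both new eigenvalue
errors are at most $4\kappa\epsilon^4$, and $d_{k+1}\le2\kappa\epsilon^2$.
This gives \cite[Theorem 6.1]{III}.\footnote{That statement leaves the
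condition $\epsilon\le\epsilon_0$ implicit and misprints $\le$ as $=$ in the
bound for $\lambda_{k+1}$. We read it as it is proved there.}
Since $x_k$ may be near any point of $\mathcal X_*$, we need nonsingularity on
this whole set.

\begin{lemma}\label{lem:all}
Under the hypothesis of Theorem \ref{thm:multiple}, $(0,u)$ is nonsingular for
every $u\in\mathcal X_*$.
\end{lemma}

\begin{proof}
By \eqref{eq:exact} and Lemma \ref{lem:smooth}, the two dimensional space
$\mathcal N$ equals $\mathcal V(0,x_*)$ and has an adapted basis $V$. Write
$u=Vz$. The matrix $K=V^HB(u)=[\widehat Cz,\,z]$ has nonzero orthogonal
columns, so it is invertible. Suppose that
$J(0,u)\left[\begin{smallmatrix}v\\h\end{smallmatrix}\right]=0$, that is,
$Av=B(u)h$ and $B(u)^Hv=0$. Then $Kh=V^HAv=0$, so $h=0$ and $v\in\mathcal N$.
Writing $v=Vf$, we get $K^Hf=B(u)^Hv=0$, so $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multiple}]
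Fix $u\in\mathcal X_*$. By Lemma \ref{lem:all} we can apply Lemma
\ref{lem:smooth} at $(0,u)$, and we choose $U_{r_u}(u)$ inside the resulting
neighborhood. Let $(p,x)\in U_{r_u}(u)$. Then $(0,x)$ is also regular, so
$\mathcal V(0,x)=\mathcal N$ by \eqref{eq:exact}.

\emph{Ritz values.} Put $E=V(p,x)-V(0,x)$. By smoothness, $E=O(|p|)$. Since
$A$ is Hermitian and $AV(0,x)=0$,
\[
\widehat A=V(p,x)^HA\,V(p,x)=E^HAE=O(|p|^2).
\]
On $U_{r_u}(u)$ the product $c_1c_2$ is bounded away from zero. Hence
\eqref{eq:values} gives $\nu(\alpha),\theta(\alpha)=O(|p|^2)$, uniformly for
$|\alpha|=1$.

\emph{Ritz vectors.} Up to a phase, every Ritz vector has the form
$y_\alpha(p,x)=tv_1+\alpha sv_2$ with $|\alpha|=1$. The functions $tv_1$ and
$sv_2$ are smooth, so $y_\alpha(p,x)-y_\alpha(0,x)=O(|p|)$, uniformly in
$\alpha$. The vector $y=y_\alpha(0,x)$ is a unit vector of $\mathcal N$ with
$y^HCy=0$, so it belongs to $\mathcal X_*$.

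This proves both bounds for $(p_k,x_k)\in U_{r_u}(u)$, with some constant
$\kappa_u\ge1$. Cover the compact set $\mathcal X_*$ by finitely many of the
balls $\|x-u\|<r_u/2$. Over their centers, let $r=\min r_u/2$ and
$\kappa=\max\kappa_u$. If $\delta_k,d_k\le r$, then $(p_k,x_k)$ lies in one of
the corresponding sets $U_{r_u}(u)$, and the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

The one-step bounds give convergence of the whole iteration. Put
$e_k=\max\{\delta_k,d_k\}$ in the simple case and
$e_k=\max\{\sqrt{\delta_k},d_k\}$ in the multiple case. By Theorems
\ref{thm:simple} and \ref{thm:multiple},
\[
e_{k+1}\le2\kappa\,e_k^2\qquad\text{whenever } e_k\le\min\{1,r\}.
\]
If $e_0\le\min\{r,1/(4\kappa)\}$, induction shows that every iterate is
regular and that $e_{k+1}\le e_k/2$. Hence $e_k\to0$ quadratically. Started
close enough to a nonsingular 2D-eigentriplet, the 2DRQI is therefore well
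defined, $(\mu_k,\lambda_k)$ tends to $(\mu_*,\lambda_*)$, and $x_k$ tends to
the set $\mathcal X_*$, with all the error orders found by Lu, Su and Bai.
Singular 2D-eigentriplets lie outside their theorem and are not treated here.

\end{document}
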